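# A SHORT PROOF OF THE FLOW CRITERION FOR DIMENSION REDUCTION IN LOCATION THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fliege's coincidence condition for minisum multifacility location problems with one symmetric weak metric and nonnegative weights asks for an ordered partition of a given set of facilities and a solution of an associated linear system. Fliege proved that the condition is equivalent to the existence of a saturating flow and can be checked in polynomial time. We derive both statements from linear programming duality and one observation: the dual potentials may all be replaced by their pointwise maximum. The level sets of this maximum form the partition. Cycle cancelling, topological sorting, and flow decomposition are not needed. We also prove directly that the flow test is sufficient for a coincidence, for one symmetric weak metric and weights of either sign.

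**Key words.** facility location, coincidence conditions, dimension reduction, linear programming duality, polynomial time algorithms

**AMS subject classifications.** 90B80, 90B85, 90C05, 90C35

This paper gives a new proof of the main result of Fliege [3, Theorems 3.3 and 3.4], including the construction of the partition and the weights. The whole argument is in § 2.2. In § 3 a few more lines lead from the flow to the coincidence itself. No result of [3] or of its companion report [4] is used.

## 1. Preliminaries

We fix the notation and state the two conditions to be compared. For real $t$ put $t^+:=\max\{t,0\}$ and $t^-:=\max\{-t,0\}$.

**1.1. The Problem.** Let $G=(F,E)$ be a finite simple directed graph with real edge weights $\omega_e$. Its nodes are divided into a set $A$ of facilities with known locations and a set $V$ of new facilities. Locations lie in a set $X$ with a *symmetric weak metric* $d$. This means that $d$ is nonnegative and symmetric, vanishes on the diagonal, and satisfies the triangle inequality. The function to be minimized over the new locations is

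$$\Psi(x):=\sum_{e\in E}\omega_e\,d(x_e),\qquad\text{where } x_e:=(x_f,x_g)\text{ for }e=fg.$$

By symmetry, edges may be reversed and opposite edges merged. We write $\omega_{fg}=\omega_{gf}$ for the weight between $f$ and $g$, which is $0$ for nonadjacent nodes.

Throughout, $F$ is the disjoint union of three given nonempty sets: a *kernel* $K$ with $|K\cap A|\le1$, a set $U\subseteq V$, and a *shell* $S$. The aim is to move the facilities of $U$ onto the kernel. Edges between $K$ and $U$ are directed towards $U$, and edges between $U$ and $S$ towards $S$.

Write $E(Y,Z):=E\cap(Y\times Z)$ and $H:=E(K,U)\cup E(U,U)$. The set $\vec H$ of *arcs* consists of $H$ and the reversals of the edges in $E(U,U)$. The net inflow of a vector $\varphi\in\mathbb R^{\vec H}$ at $v\in U$ is

$$\partial\varphi(v):=\sum_{f:\,fv\in\vec H}\varphi^{fv}-\sum_{u:\,vu\in\vec H}\varphi^{vu}.$$

A *potential* is a function $r:K\cup U\to\mathbb R$ that vanishes on $K$. For every potential, collecting the coefficient of each $\varphi^{fv}$ gives

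$$\sum_{v\in U}r(v)\,\partial\varphi(v)=\sum_{fv\in\vec H}\varphi^{fv}\,\bigl(r(v)-r(f)\bigr).\tag{1.1}$$

**1.2. The Coincidence Condition.** Given an ordered partition $W_1,\dots,W_m$ of $U$, put $W_0:=K$ and write $f\prec v$ if $f$ lies in an earlier block than $v$. The coincidence condition asks for such a partition and for vectors $y_s\in\mathbb R^{\vec H}$, $y_s\ge0$ $(s\in S)$, with

$$\sum_{s\in S}y_s^{fv}\le\omega_{fv}\qquad(fv\in\vec H),\tag{1.2a}$$

$$\partial y_s(v)=\omega_{vs}\qquad(v\in U,\ s\in S),\tag{1.2b}$$

$$y_s^{fv}>0\ \Longrightarrow\ f\prec v\qquad(fv\in\vec H,\ s\in S).\tag{1.2c}$$

This is system (3.2) of [3]. There the unknowns are called $\omega_s^{f,v}$ and are introduced only for $f\prec v$; we have extended them by zero. In [3] one may also suppress edges or add edges of weight zero. Neither option makes more instances solvable, since the first only forces some unknowns to vanish and the second only adds unknowns that must vanish.

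**1.3. Flows.** Suppose that the edges meeting $U$ have nonnegative weights. The network $\mathcal T_0$ of [3] has sources $K$, sinks $S$, and edges $H\cup E(U,S)$. The capacity interval of $e$ is $[-\omega_e,\omega_e]$ for $e\in E(U,U)$ and $[0,\omega_e]$ otherwise. A flow takes its values in these intervals and is conserved at each node of $U$. It is *saturating* if it equals $\omega_e$ on every $e\in E(U,S)$.

Put $b_v:=\sum_{s\in S}\omega_{vs}$. The numbers in $[-\omega_e,\omega_e]$ are exactly the differences of two numbers in $[0,\omega_e]$. Hence a saturating flow exists if and only if some $\varphi\in\mathbb R^{\vec H}$ satisfies

$$0\le\varphi^{fv}\le\omega_{fv}\quad(fv\in\vec H),\qquad\partial\varphi(v)=b_v\quad(v\in U).\tag{1.3}$$

**1.4. Linear Programs.** We use two textbook facts [11, Chapters 7 and 13].

1. *Duality.* If a linear program is feasible and has a finite optimal value, then it and its dual both have optimal solutions. In any pair of optimal solutions, a positive variable of one program makes the corresponding constraint of the other tight (complementary slackness).
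2. *Complexity.* Linear programs with rational data can be solved in polynomial time.

## 2. Nonnegative Weights

In this section all edges meeting $U$ have nonnegative weights. Conditions (1.2a) and (1.2b) are linear, so the obstacle to checking (1.2) is the unknown order in (1.2c). We shall see that (1.2c) holds for a suitable partition as soon as the sum of the unknowns is minimal.

**2.1. Former Results: Flow Decomposition and Duality.** Condition (1.2) generalizes the attraction trees of Lefebvre, Michelot, and Plastria [7]. Fliege observes that it is a linear feasibility problem for a *fixed* partition [3, § 3.2]. To find a partition, he starts from a saturating flow, reverses the edges with negative values, cancels directed cycles, suppresses unused edges, and sorts the nodes topologically. The resulting flow, on a second network, is then split according to its sinks. This last step rests on flow decomposition [5], which is also the usual way to separate commodities with a common source (see, e.g., [12, § 2.2]).

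The ingredients used below are classical. Iri [6] and Onaga and Kakusho [8] characterized the feasibility of multicommodity flows by duality. Wang, Wang, and Zhang [15] used dual variables to obtain positive edge lengths for which an optimal routing follows shortest paths. Node potentials are the standard optimality certificates for minimum cost flows [1]; see Trabelsi [14] for a recent application. It is also well known that the solutions of a system of difference constraints are closed under maxima. The contribution here is to apply this last fact to the dual of (1.2a), (1.2b), where it replaces both the ordering and the splitting steps of [3].

**2.2. Potentials: The Criterion and the Algorithm.** The equivalence of (i) and (ii) below is [3, Theorem 3.3].

THEOREM 2.1. *Let $\omega_e\ge0$ for all edges meeting $U$. The following statements are equivalent.*

(i) *There are an ordered partition of $U$ and nonnegative vectors $y_s$ satisfying* (1.2).

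(ii) *The network $\mathcal T_0$ has a saturating flow.*

(iii) *Every potential $r\ge0$ satisfies*

$$\sum_{v\in U}b_v\,r(v)\le\sum_{fv\in\vec H}\omega_{fv}\,\bigl(r(v)-r(f)\bigr)^+.$$

*Proof.* If (i) holds, then $\varphi:=\sum_s y_s$ satisfies (1.3), which gives (ii). Inserting a solution of (1.3) into (1.1) shows that (ii) implies (iii).

Assume (iii), and consider the linear program

$$\text{minimize}\quad\sum_{s\in S}\sum_{fv\in\vec H}y_s^{fv}\qquad\text{subject to (1.2a), (1.2b), and }y\ge0.\tag{P}$$

Its dual has a potential $p_s$ for each $s\in S$ and a number $\lambda_{fv}\ge0$ for each arc:

$$\begin{aligned}&\text{maximize}&&\sum_{s\in S}\sum_{v\in U}\omega_{vs}\,p_s(v)-\sum_{fv\in\vec H}\omega_{fv}\lambda_{fv}\\&\text{subject to}&&p_s(v)\le p_s(f)+1+\lambda_{fv}\qquad(fv\in\vec H,\ s\in S).\end{aligned}\tag{D}$$

In any feasible solution of (D), replace every $p_s$ by the one potential

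$$r:=\max_{s\in S}\,p_s^+ .$$

The solution stays feasible, because $0$ and all the numbers $p_s(v)$ are at most $r(f)+1+\lambda_{fv}$. Its value does not decrease, because $\omega_{vs}\ge0$. By (iii), the new value is

$$\sum_{v\in U}b_v\,r(v)-\sum_{fv\in\vec H}\omega_{fv}\lambda_{fv}\ \le\ \sum_{fv\in\vec H}\omega_{fv}\Bigl(\bigl(r(v)-r(f)\bigr)^+-\lambda_{fv}\Bigr)\ \le\ \sum_{fv\in\vec H}\omega_{fv}.$$

Thus (D) is bounded. Since zero is feasible for (D), both programs have optimal solutions.

Let $y$ be optimal for (P), and make the replacement in an optimal solution of (D). The result is again optimal, so complementary slackness gives

$$y_s^{fv}>0\ \Longrightarrow\ r(v)=r(f)+1+\lambda_{fv}>r(f).$$

Hence (1.2c) holds if $W_1,\dots,W_m$ are the level sets of $r$ on $U$, in increasing order. This proves (i). □

The next statement is [3, Theorem 3.4], together with the constructive claim that follows it there.

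THEOREM 2.2. *Let $K$ and $S$ be given, and let the edges meeting $U$ have nonnegative rational weights. In polynomial time one can decide whether* (i) *holds and, if it does, find the partition and the vectors $y_s$.*

*Proof.* The programs (P) and (D) have polynomial size. If (P) is infeasible, then (i) fails. Otherwise, summing a feasible solution over $s$ gives (1.3), and hence (iii). Solve (P) and (D). By the preceding proof, the solution $y$ and the ordered level sets of $\max_s p_s^+$ on $U$ satisfy (1.2). □

REMARK 2.3. The running time given in [3] for the test is retained. Indeed, (ii) says that the maximum flow value in $\mathcal T_0$ is $\sum_v b_v$. Merge $K$ and $S$ into one node each, and let $M$ be the number of edges meeting $U$. The highest-label preflow-push algorithm [1] then decides (ii) in $O(|U|^2\sqrt M)$ arithmetic operations, also for real weights. The construction in Theorem 2.2 can be made strongly polynomial as well, since Tardos's algorithm [13] is strongly polynomial for linear programs whose matrix has entries $0,\pm1$.

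EXAMPLE 2.4. The first instance of [3, Example 3.2] has, after renaming the shell, $K=\{a\}$, $U=\{u,v,w\}$, $S=\{s_1,s_2,s_3\}$, and

$$\omega_{au}=\omega_{av}=7,\quad\omega_{uw}=\omega_{vw}=6,\quad\omega_{us_1}=\omega_{vs_2}=2,\quad\omega_{ws_3}=8.$$

Set $y_{s_1}^{au}=y_{s_2}^{av}=2$, let $y_{s_3}$ equal $4$ on $au,av,uw,vw$, and let all other entries vanish. In (D), take $\lambda=0$ and $p_s=r$ for all $s$, with $r(u)=r(v)=1$ and $r(w)=2$. Both solutions are feasible with value $20$, so both are optimal. The partition is $W_1=\{u,v\}$, $W_2=\{w\}$.

REMARK 2.5. Duality alone provides a separate order for each $s$. The common order comes from the maximum, and this step needs $\omega_{vs}\ge0$. To see this, let $U=\{u,v\}$ and $S=\{s,t\}$, and let the nonzero weights be $\omega_{uv}=\omega_{vs}=\omega_{ut}=1$ and $\omega_{us}=\omega_{vt}=-1$. Then (P) is feasible, but every feasible solution has $y_s^{uv}>0$ and $y_t^{vu}>0$, so no partition satisfies (1.2c).

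## 3. Arbitrary Weights

In [3], a successful test yields a coincidence by way of a general theorem on mixed distance cost functions, which is quoted from [4]. Negative weights require a further inspection of the proof of that theorem. We do not reprove the general theorem. For one symmetric weak metric, which is the setting of the flow test, identity (1.1) gives the coincidence directly.

Allow weights of either sign, and extend the definition of $b_v$ by

$$b_v:=\sum_{s\in S}|\omega_{vs}|+\sum_{f\in K\cup U}\omega_{fv}^-\qquad(v\in U).$$

The test now asks for $\varphi\in\mathbb R^{\vec H}$ with

$$0\le\varphi^{fv}\le\omega_{fv}^+\quad(fv\in\vec H),\qquad\partial\varphi(v)=b_v\quad(v\in U).\tag{3.1}$$

This is (1.3) for the modified graph of [3, § 4]. In that graph each negative edge inside $U$ is replaced by two edges to new shell nodes, and the weights of edges to the shell are replaced by their absolute values. We treat a negative edge between $K$ and $U$ in the same way at its end in $U$. One maximum flow computation therefore decides (3.1). For nonnegative weights, (3.1) is (1.3) itself.

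For $e=fg\in H$ let $\varphi_e:=\varphi^{fg}-\varphi^{gf}$ be the net flow, where $\varphi^{gf}:=0$ if $f\in K$. Then $|\varphi_e|\le\omega_e^+$.

THEOREM 3.1. *Let $d$ be a symmetric weak metric, let the weights be real, and let $\varphi$ satisfy* (3.1). *Let $x$ be a family of locations with $x_k=z$ for all $k\in K$. Obtain $\hat x$ from $x$ by moving every facility of $U$ to $z$. Then*

$$\Psi(x)-\Psi(\hat x)\ \ge\ \sum_{e\in H}\bigl(\omega_e^+-|\varphi_e|\bigr)\,d(x_e)\ \ge\ 0.$$

*In particular, $\Psi(\hat x)<\Psi(x)$ if some $e\in H$ has $|\varphi_e|<\omega_e$ and $d(x_e)>0$.*

*Proof.* Use the potential $r(f):=d(z,x_f)$. Only edges meeting $U$ contribute to $\Psi(x)-\Psi(\hat x)$. By the triangle inequality, an edge $vs\in E(U,S)$ contributes at least $-|\omega_{vs}|\,r(v)$, and an edge $e=fg\in H$ contributes

$$\omega_e\,d(x_e)\ge\omega_e^+\,d(x_e)-\omega_e^-\bigl(r(f)+r(g)\bigr).$$

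Summing gives

$$\Psi(x)-\Psi(\hat x)\ge\sum_{e\in H}\omega_e^+\,d(x_e)-\sum_{v\in U}b_v\,r(v).$$

Finally, (1.1) and the triangle inequality give

$$\sum_{v\in U}b_v\,r(v)=\sum_{e=fg\in H}\varphi_e\bigl(r(g)-r(f)\bigr)\le\sum_{e\in H}|\varphi_e|\,d(x_e).\qquad\square$$

Thus, if the test succeeds, $K$ is a single node, and the collapse respects the constraints on the locations, then $U$ may be identified with $K$ without changing the optimal value.

**3.1. Former Results.** The sufficiency of the test and the role of unsaturated edges in strictness are due to Fliege [3, § 4 and Remark 3.5]. For nonnegative weights there are close relatives in the isolating cut reduction of Dahlhaus et al. [2] for the discrete metric and in the pushing lemma of Reidl and Wahlström [10, Lemma 4.1] for general metrics. The latter applies the triangle inequality along the paths of a flow; identity (1.1) does the same work without paths. Picard and Ratliff [9] had earlier used minimum cuts for multifacility location with rectilinear and tree distances.
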